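# THE SCALAR MULTIPLIER OF A RELAXED COMPLEMENTARITY CONSTRAINT IN FUNCTION SPACE: BLOW-UP LAW AND BOUNDARY LAYER

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal control problem for the obstacle problem is considered. Complementarity is relaxed to $(y,\xi)\le\alpha$, and the state constraint is regularized as in the path-following method of Hintermüller and Kopacka. The behavior of the scalar multiplier $r$ of the relaxed constraint is determined for the Laplacian and smooth data in dimension $n\le3$, near a local solution with quadratic growth and a smooth, nondegenerate free boundary. Along the approximating local solutions, $\alpha r^3$ converges to an explicit integral over the free boundary. If this integral is positive and the desired state lies above the optimal state, the control error is an explicit boundary layer of exact $L^2$-order $\alpha^{1/2}$, and the squared energy error of the state is asymptotic to $\alpha/2$. The proofs rest on an identity that links the relaxed state to the mean of two solutions of the obstacle problem.

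*Mathematics Subject Classification.* 49K20, 49M37, 35R35, 90C33.

*Key words and phrases.* Complementarity constraints, obstacle problem, relaxation, Lagrange multiplier, free boundary, boundary layer.

## 1. Introduction

Optimal control problems for variational inequalities violate the classical constraint qualifications, and they are commonly solved by enlarging the feasible set. For the obstacle problem, with state $y$ and slack variable $\xi$, Bergounioux [3] replaced $(y,\xi)=0$ by $(y,\xi)\le\alpha$; see [14] for finite dimensions and [7] for the corresponding penalty method. Hintermüller and Kopacka [6] combined this relaxation with a Moreau-Yosida regularization with parameter $\gamma$ and obtained a path-following method in function space.

The multiplier of the relaxed constraint is a single number $r$, and it plays a prominent part in [6]. There it is proved that $\alpha r\to0$, and that bounded $r$ leads to almost strongly stationary limits. Remark 4.10 of [6] reports that $r$ stayed bounded in the computations and that the $L^2$-error of the state was $\mathcal O(\gamma^{-1/2})$. The latter rate also underlies the mesh refinement rule of that paper.

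In finite dimensions a strongly stationary point admits a finite multiplier for the product constraint, and convergence rates for the relaxation are available [2, 11]. In function space such a multiplier need not exist [4]. This leads to the question addressed here: *how fast does $r$ grow, and what does it measure?*

We answer it for the Laplacian with smooth data, near a local solution with quadratic growth and a smooth, nondegenerate free boundary $\Gamma$. Let $\bar p$ be the adjoint state, $f$ the load, and $\mathbf n$ the normal pointing into the inactive set. We show that the approximating local solutions satisfy

$$\alpha r^3\to\frac M3,\qquad M=\int_\Gamma\frac{\max(0,\partial_{\mathbf n}\bar p)^3}{|f|}.$$

The same law holds for all stationary points whose controls are within $\mathcal O(\alpha^{1/3})$ of the limit. For the local solutions, the computable number $\frac32\alpha r$ equals the error in the optimal value up to $o(\alpha^{2/3})$.

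Suppose further that $M>0$ and that the desired state lies above the optimal state. Quadratic growth then suggests a control error of order $\alpha^{1/3}$. We prove that its order is exactly $\alpha^{1/2}$, and we identify its profile. In this case the rate $\mathcal O(\gamma^{-1/2})$ for the state fails. The cancellation behind the improved order comes from an identity which needs no regularity of the free boundary: for a fixed control and a linear cost that rewards large states, the relaxation replaces the obstacle problem by a *symmetric* average of obstacle problems.

The closest error estimates known to us are those of Schiela and Wachsmuth [13], which concern a different approximation, the smoothing of the variational inequality. The compatibility conditions used for sufficient optimality conditions in [1] and [5, Theorem 3.3] bound $\bar p$ by a multiple of the state near $\Gamma$, and hence force $M=0$. Our tools include Mignot's differentiability result [9] and Rellich's classical identity. Smooth dependence of regular free boundaries on the data goes back to Schaeffer [12], and second order expansions were obtained by Serfaty and Serra [15]. The version for $L^2$-perturbations that we need is proved below.

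Section 2 contains the problem and the assumptions. In section 3 we derive the identity and the required expansions. Section 4 treats the multiplier, section 5 the boundary layer, and section 6 gives examples. One proof is deferred to the appendix.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded domain, $\mathcal A=-\Delta$, $f,y_d\in C^\infty(\bar\Omega)$ and $\nu>0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $v^\pm=\max(0,\pm v)$.

For $F\in L^2(\Omega)$ let $y=S(F)\in H_0^1(\Omega)$ and $\xi=\Xi(F)$ solve

$$\mathcal Ay=F+\xi,\qquad y\ge0,\quad\xi\ge0,\quad(y,\xi)=0.$$

We use the following standard facts; see [8] and [5, Theorem 2.2, Lemma 2.4]. One has $y\in H^2(\Omega)$ and $\xi=-F\chi_{\{y=0\}}$. The map $S$ is order preserving, and it is Lipschitz from $H^{-1}$ to $H^1_0$ and from $L^2$ to $L^\infty$. In particular, $\Xi$ is order reversing.

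Problem $(\mathcal P)$ is to minimize over $u\in L^2(\Omega)$

$$j(u)=J(S(u+f),u),\qquad J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2.$$

For fixed $0\le\bar\lambda\in L^2(\Omega)$, the subproblem $(\mathcal P_{\alpha,\gamma})$ of [6] is

$$
\begin{aligned}
&\min\ \tilde J_\gamma(y,u,\xi)=J(y,u)+\tfrac\kappa2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2\\
&\text{s.t. }\ \mathcal Ay=u+f+\xi,\quad\xi\ge0,\quad(y,\xi)\le\alpha .
\end{aligned}
$$

As $\gamma\to\infty$, the parameters $\alpha,\kappa>0$ tend to zero and obey the rule [6, (4.9)]:

$$\kappa\le C\gamma^{-1/2},\qquad\gamma^{-1/2}\le C\alpha.\tag{2.1}$$

A feasible point is *stationary* if there are $p,\mu,r$ with

$$
\begin{gathered}
y-(\bar\lambda-\gamma y)^++\mathcal Ap+r\xi=y_d,\qquad\nu u=p,\qquad\kappa\xi-p+ry=\mu,\\
\mu\ge0,\quad(\xi,\mu)=0,\qquad r\ge0,\quad r\big((y,\xi)-\alpha\big)=0 .
\end{gathered}\tag{2.2}
$$

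Local solutions are stationary by the proof of [6, Corollary 4.5].

Fix a control $\bar u$ and put $\bar F=\bar u+f$, $\bar y=S(\bar F)$, $\bar\xi=\Xi(\bar F)$, $D=\{\bar y>0\}$ and $K=\Omega\setminus D$. We assume throughout:

**(H1)** There are $c_0,\rho>0$ with $j(u)\ge j(\bar u)+c_0\|u-\bar u\|^2$ for $\|u-\bar u\|\le\rho$.

**(H2)** $\Gamma=\Omega\cap\partial D$ is a nonempty compact smooth hypersurface with $D$ on one side. Moreover, $f<0$ on $\bar K$, and $\nabla\bar y\ne0$ on $\partial D\cap\partial\Omega$.

A *localized solution* minimizes $\tilde J_\gamma$ among the feasible points with $\|u-\bar u\|\le\rho$. Such points exist by the proof of [6, Theorem 3.1]. If $\bar u$ is the unique global solution of $(\mathcal P)$, then global solutions of $(\mathcal P_{\alpha,\gamma})$ are localized solutions for large $\gamma$, by [6, Theorem 3.2].

Let $\bar g=y_d-\bar y$. By strong stationarity [9, 10], $\bar p=\nu\bar u\in H_0^1(\Omega)$ satisfies $\mathcal A\bar p=\bar g$ in $D$, $\bar p\le0$ on $K$, and $\bar p=0$ where $\bar\xi>0$. On $K$ we have $\bar\xi=-f-\bar u>0$, so $\bar p=0$ there. Elliptic regularity gives $\bar y,\bar p\in C^\infty(\bar D)$.

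Let $d$ be the signed distance to $\Gamma$, positive in $D$, and let $\mathbf n=\nabla d$ and $m=|f|\big|_\Gamma$. Functions on $\Gamma$ are extended constantly along normals. Near $\Gamma$, inside $D$,

$$\bar y=\tfrac m2d^2+\mathcal O(d^3),\qquad\nabla\bar y=m\,d\,\mathbf n+\mathcal O(d^2).\tag{2.3}$$

For $k\in L^2(\Omega)$ let $Gk\in H^1_0(D)$ solve $\mathcal A\,Gk=k$ in $D$, extended by zero, and let $b_k=\partial_{\mathbf n}Gk$ on $\Gamma$. The maps $G:L^2(\Omega)\to H^1_0(\Omega)$ and $k\mapsto b_k\in L^2(\Gamma)$ are compact. Let $\mathcal G$ consist of all $g\in C^{1,1}(\bar\Omega)$ with $g|_D\in C^\infty(\bar D)$. Note that $\bar g\in\mathcal G$ and $\bar p=G\bar g$. For $g\in\mathcal G$ we set

$$Q_g(k)=\int_\Gamma\frac{b_gb_k^2}m,\qquad b=b_{\bar g},\qquad M=\int_\Gamma\frac{(b^+)^3}m .$$

## 3. Fixed controls

### 3.1. A central difference identity.

The following result does not use (H1) or (H2).

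**Theorem 3.1.** *Let $F,g\in L^2(\Omega)$, $g\ge0$ and $t>0$. Put $y_\pm=S(F\pm tg)$, $\xi_\pm=\Xi(F\pm tg)$ and*

$$y^t=\frac{y_++y_-}2,\qquad\xi^t=\frac{\xi_++\xi_-}2,\qquad H_t(F)=\frac1{2t}\int_{-t}^t\big(g,S(F+\sigma g)\big)\,d\sigma .$$

*Then all $y\in H^1_0(\Omega)$ and $\xi\in L^2(\Omega)$ with $\mathcal Ay=F+\xi$ satisfy*

$$(y,\xi)-t(g,y)=-tH_t(F)+\|\nabla(y-y^t)\|^2+(\xi,y_-)+(\xi_+,y).\tag{3.1}$$

*The pair $y^t,\xi^t$ is the unique minimizer of the left side subject to $y,\xi\ge0$, and*

$$(y^t,\xi^t)=\tfrac14(y_+,\xi_-)=t\big[(g,y^t)-H_t(F)\big].\tag{3.2}$$

*Proof.* The convex function

$$F\mapsto\tfrac12\|\nabla S(F)\|^2=\max_{v\ge0}\big\{(F,v)-\tfrac12\|\nabla v\|^2\big\}$$

has gradient $S(F)$. Hence $4tH_t(F)=\|\nabla y_+\|^2-\|\nabla y_-\|^2$.

From $0\le y_-\le y_+$ we get $(\xi_+,y_-)=0$. Testing $\mathcal Ay^t=F+\xi^t$ with $y_-$ therefore gives $(\nabla y^t,\nabla y_-)=(F,y_-)$, and so

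$$\|\nabla y^t\|^2-(F,y_-)=\big(\nabla y^t,\nabla(y^t-y_-)\big)=tH_t(F).$$

Inserting $\xi=\mathcal Ay-F$ and $\xi_+=\mathcal Ay_+-F-tg$ yields

$$(y,\xi)-t(g,y)-(\xi,y_-)-(\xi_+,y)=\|\nabla y\|^2-2(\nabla y,\nabla y^t)+(F,y_-).$$

This proves (3.1). Its last three terms are nonnegative for $y,\xi\ge0$ and vanish at $y^t,\xi^t$. The remaining assertions follow. □

Thus penalizing $(y,\xi)$ with weight $1/t$ replaces $(g,S(F))$ by its symmetric mean $H_t(F)$. The gradient of this mean is the central difference $(y_+-y_-)/(2t)$.

### 3.2. Expansions at the free boundary.

Fix a smooth cutoff $\eta$ supported in a thin collar of $\Gamma$ and equal to one near $\Gamma$. For $g\in\mathcal G$ put $X_g=\eta\,b_gm^{-1}\mathbf n$. By (2.3) and (H2),

$$|Gg-X_g\cdot\nabla\bar y|\le C\bar y.\tag{3.3}$$

For small $|s|$ let $\phi_s=\mathrm{id}+sX_{\bar g}$, and let $D_s,K_s,\Gamma_s$ be the preimages of $D,K,\Gamma$ under $\phi_s$. Define

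$$Y_s=\big(\bar y+s(\bar p-X_{\bar g}\cdot\nabla\bar y)\big)\circ\phi_s,\qquad F_s=\begin{cases}\mathcal AY_s&\text{in }D_s,\\ f+s\bar g&\text{in }K_s.\end{cases}$$

By (3.3), $Y_s\in C^{1,1}$ is positive exactly on $D_s$. Since $F_s<0$ on $K_s$, we have $Y_s=S(F_s)$. Also $F_0=\bar F$.

Extend $\bar y|_D$ and $\bar p|_D$ smoothly across $\Gamma$ and expand $Y_s$ in $s$. This gives $\mathcal AY_s=\bar F+s\bar g+\mathcal O(s^2)$ in $D\cap D_s$. In the strip between $\Gamma$ and $\Gamma_s$, both $F_s$ and $\bar F$ equal $f+\mathcal O(s)$. Hence

$$e_s:=F_s-\bar F-s\bar g\quad\text{satisfies}\quad|e_s|\le Cs^2+C|s|\chi_{\{|d|\le C|s|\}}.\tag{3.4}$$

Let $G_s$ be the analogue of $G$ on $D_s$. For $g\in\mathcal G$, the pull-back of $G_sg$ solves a Dirichlet problem on $D$ with coefficients smooth in $(x,s)$ and right side $g\circ\phi_s^{-1}$. Since $g\in C^{1,1}$, the $W^{2,q}$-estimates with $q>n$ give

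$$(G_sg)\circ\phi_s^{-1}=Gg+sP+\mathcal O(s^2)\quad\text{in }C^1(\bar D),\tag{3.5}$$

where $P\in C^1(\bar D)$ vanishes on $\partial D$.

**Lemma 3.2.** *Let $g\in\mathcal G$, $y=S(F_s+k)$ and $\xi=\Xi(F_s+k)$. As $(s,k)\to0$ in $\mathbb R\times L^2(\Omega)$,*

$$\|\nabla(y-Y_s-Gk)\|=o(\|k\|),\qquad(\xi,Y_s)+(\Xi(F_s),y)=o(\|k\|^2),\tag{3.6}$$

$$(g,y-Y_s)=(G_sg,k)+\tfrac12Q_g(k)+o(\|k\|^2).\tag{3.7}$$

*For $s=0$ and all $k\in L^2(\Omega)$ one has $|(g,y-\bar y)-(Gg,k)|\le C\|k\|^2$.*

The proof is given in the appendix. Taking $s=0$ and $g=\bar g$, we obtain

$$j(\bar u+h)=j(\bar u)+\tfrac12q(h)+o(\|h\|^2),\qquad q(h)=\nu\|h\|^2+\|Gh\|^2-Q_{\bar g}(h).\tag{3.8}$$

Thus (H1) implies $q(h)\ge2c_0\|h\|^2$.

**Corollary 3.3.** *Let $g,g'\in\mathcal G$, $g\ge0$ and $F=\bar F+h$. In the notation of Theorem 3.1, as $(t,h)\to0$,*

$$
\begin{aligned}
(g',y^t-S(F))&=\tfrac{t^2}2Q_{g'}(g)+o(t^2+\|h\|^2),\\
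H_t(F)-(g,S(F))&=\tfrac{t^2}6Q_g(g)+o(t^2+\|h\|^2),\\
t^{-1}(y^t,\xi^t)&=\tfrac{t^2}3Q_g(g)+o(t^2+\|h\|^2).
\end{aligned}
$$

*Proof.* Apply (3.7) with $s=0$ and $k=h+\sigma g$. The terms odd in $\sigma$ cancel. The third line follows from the first two and (3.2). □

## 4. Stationary points

**Theorem 4.1.** *Assume* (H1), (H2) *and* (2.1).

(i) *If $(y_\gamma,u_\gamma,\xi_\gamma)$ are stationary points with $\|u_\gamma-\bar u\|=\mathcal O(\alpha^{1/3})$, then their multipliers satisfy*

$$\alpha r_\gamma^3\to M/3.\tag{4.1}$$

(ii) *Localized solutions are stationary for large $\gamma$. They satisfy $\|u_\gamma-\bar u\|=o(\alpha^{1/3})$, hence* (4.1), *and*

$$j(\bar u)=\tilde J_\gamma(y_\gamma,u_\gamma,\xi_\gamma)+\tfrac32\alpha r_\gamma+o(\alpha^{2/3}).\tag{4.2}$$

*Remark 4.2.* The algorithm of [6] takes $\alpha$ proportional to $\gamma^{-1/2}$. For $M>0$ the multiplier then grows exactly like $\gamma^{1/6}$.

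We prepare the proof by three auxiliary results. For a control $u$ we write $y^0=S(u+f)$, $\xi^0=\Xi(u+f)$ and $h=u-\bar u$.

For fixed $u$, the functional $\tilde J_\gamma+r(y,\xi)$ is convex in $\xi$ once $y$ is eliminated. By (2.2), its gradient at a stationary point is $\mu$. Hence a stationary point satisfies

$$\tilde J_\gamma(y',u,\xi')\ge\tilde J_\gamma(y,u,\xi)+r\big(\alpha-(y',\xi')\big)\tag{4.3}$$

whenever $\xi'\ge0$ and $\mathcal Ay'=u+f+\xi'$. Comparison with $y^0,\xi^0$ shows that localized solutions, and stationary points with bounded controls, obey

$$\tilde J_\gamma(y,u,\xi)\le j(u)+C\alpha.\tag{4.4}$$

**Lemma 4.3.** *Feasible points with bounded controls and* (4.4) *satisfy*

$$\|\nabla(y-y^0)\|^2\le C\alpha,\qquad J(y,u)\ge j(u)-C\alpha^{1/2},\qquad\|y^-\|\le C\alpha^{5/4}.$$

*Proof.* The last term of $\tilde J_\gamma$ is at least $\frac\gamma2\|y^-\|^2$. Thus $\|y^-\|\le C\alpha$ by (2.1), and

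$$\|\nabla(y-y^0)\|^2=(\xi,y)-(\xi,y^0)-(\xi^0,y)\le\alpha+C\|y^-\|\le C\alpha.\tag{4.5}$$

The second estimate follows. Inserting it into (4.4) gives $\gamma\|y^-\|^2\le C\alpha^{1/2}$, which implies the third. □

**Lemma 4.4.** *For each positive $\beta\in C^\infty(\Gamma)$ there is a nonnegative $g\in C^\infty(\bar\Omega)$ with $b_g=\beta$.*

*Proof.* Set $\beta=1$ on $\partial D\cap\partial\Omega$ and let $\delta=\operatorname{dist}(\cdot,\partial D)$. For large $L$, the function $v=\beta\delta-L\delta^2$ is positive and satisfies $\mathcal Av\ge1$ in a thin inner collar of $\partial D$. Let $\omega$ be smooth, concave and nondecreasing, equal to the identity near zero, and constant beyond a sufficiently small value. Then $\omega(v)$ extends by that constant to $D$, and

$$g=\mathcal A\,\omega(v)=\omega'(v)\mathcal Av-\omega''(v)|\nabla v|^2\ge0.$$

Since $g\ge1$ near $\partial D$, it has a nonnegative smooth extension to $\bar\Omega$. □

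**Proposition 4.5.** *Put $c_*=\frac32(M/3)^{1/3}$, and let $h=h_\gamma\to0$ in $L^2(\Omega)$.*

(i) *Feasible points with* (4.4) *satisfy*

$$J(y,u)\ge j(u)-c_*\alpha^{2/3}-o(\alpha^{2/3}+\|h\|^2).$$

(ii) *If $\|h\|=\mathcal O(\alpha^{1/3})$ and $\theta>0$, there are $y',\xi'\ge0$ with $\mathcal Ay'=u+f+\xi'$, $(y',\xi')\le\theta\alpha$ and*

$$\tilde J_\gamma(y',u,\xi')\le j(u)-c_*(\theta\alpha)^{2/3}+o(\alpha^{2/3}).$$

*Proof.* Write $R=\alpha^{2/3}+\|h\|^2$, $F=u+f$ and $v=y-y^0$. Whenever $\|\nabla v\|^2\le C\alpha$,

$$J(y,u)=j(u)-(\bar g,v)+\mathcal O(\alpha^{1/2}\|h\|+\alpha)=j(u)-(\bar g,v)+o(R).\tag{4.6}$$

Choose a smooth $\beta>b^+$ on $\Gamma$ and put $M_\beta=\int_\Gamma\beta^3/m$. Lemma 4.4 provides $g_1,g_2\ge0$ with $b_{g_1}=\beta$ and $b_{g_2}=\beta-b$. Then $\bar g=g_1-g_2+g_3$ with $g_3\in\mathcal G$ and $b_{g_3}=0$.

(i) We estimate the three parts of $(\bar g,v)$.

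*The part $g_1$.* Take $t=(3\alpha/M_\beta)^{1/3}$. By (3.1), Corollary 3.3 and Lemma 4.3,

$$(g_1,v)\le\frac{t^2}6M_\beta+\frac{\alpha+C\|y^-\|}t+o(R)=\frac32\Big(\frac{M_\beta}3\Big)^{1/3}\alpha^{2/3}+o(R).$$

*The part $g_2$.* Let $\tau=\alpha^{5/12}$, $\check y=S(F-2\tau g_2)$ and $\check\xi=\Xi(F-2\tau g_2)$. Then $0\le\check y\le y^0$ and $\check\xi\ge\xi^0$. Testing the equation for $y^0-\check y$ with $v$ gives

$$2\tau(g_2,v)=(y^0-\check y,\xi)+(\check\xi-\xi^0,y-y^0)\ge-C\|y^-\|-(\check\xi,y^0).$$

We apply (3.2) and Corollary 3.3 with center $F-\tau g_2$ and obtain $(\check\xi,y^0)\le C\tau^3+\tau\,o(\tau^2+\|h\|^2)$. Hence

$$(g_2,v)\ge-C\alpha^{5/6}-o(\|h\|^2)\ge-o(R).$$

*The part $g_3$.* Since $b_{g_3}=0$, Green's formula gives

$$(g_3,v)=(Gg_3,\xi-\xi^0)+\int_Kg_3v.$$

We have $|Gg_3|\le C\bar y$ by (3.3), and $\bar\xi\ge c>0$ on $K$. Therefore

$$|(g_3,v)|\le C\big[(\xi+\xi^0,\bar y)+(\bar\xi,y+y^0)\big]+C\|y^-\|.$$

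By (3.6), $(\xi^0,\bar y)+(\bar\xi,y^0)=o(\|h\|^2)$. Further,

$$
\begin{aligned}
(\xi-\xi^0,\bar y)+(\bar\xi,v)&=(y,\xi)-\|\nabla v\|^2+(\nabla v,\nabla(\bar y-y^0))+(\bar\xi-\xi^0,v)\\
&\le\alpha+C\alpha^{1/2}\|h\|,
\end{aligned}
$$

because $\|\bar\xi-\xi^0\|_{H^{-1}}\le C\|h\|$. Thus $(g_3,v)=o(R)$.

Inserting the three estimates into (4.6) and letting $\beta\to b^+$ uniformly proves (i).

(ii) If $M=0$, take $y^0,\xi^0$. Otherwise take $y^t,\xi^t$ from Theorem 3.1 with $g=g_1$ and $t^3M_\beta/3=\theta'\alpha$, where $0<\theta'<\theta$. By Corollary 3.3, $(y^t,\xi^t)\le\theta\alpha$ for large $\gamma$. As in (4.5), $\|\nabla(y^t-y^0)\|^2\le\theta\alpha$. The two regularization terms are $\mathcal O(\alpha)$. So (4.6) and Corollary 3.3 yield

$$\tilde J_\gamma(y^t,u,\xi^t)=j(u)-\frac12\Big(\frac{3\theta'\alpha}{M_\beta}\Big)^{2/3}\int_\Gamma\frac{b\beta^2}m+o(\alpha^{2/3}).$$

A diagonal argument with $\beta\to b^+$ and $\theta'\to\theta$ completes the proof. □

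*Proof of Theorem 4.1.* (i) Proposition 4.5 and (4.3) with $\theta=1$ give

$$\tilde J_\gamma(y_\gamma,u_\gamma,\xi_\gamma)=j(u_\gamma)-c_*\alpha^{2/3}+o(\alpha^{2/3}).\tag{4.7}$$

For general $\theta>0$, (4.3) now implies

$$(1-\theta)\,\alpha^{1/3}r_\gamma\le c_*(1-\theta^{2/3})+o(1).$$

Letting $\theta\to1$ from both sides, we find $\alpha^{1/3}r_\gamma\to\frac23c_*$. This is (4.1).

(ii) By Lemma 4.3 and minimality, $j(u_\gamma)\le j(\bar u)+C\alpha^{1/2}$. Hence $h_\gamma\to0$ by (H1). The constraint $\|h_\gamma\|\le\rho$ is then inactive for large $\gamma$, so the points are stationary.

Next apply Proposition 4.5(i) at $u_\gamma$, and Proposition 4.5(ii) at $\bar u$ with $\theta=1$. Minimality gives

$$c_0\|h_\gamma\|^2\le j(u_\gamma)-j(\bar u)\le o(\alpha^{2/3}+\|h_\gamma\|^2).$$

Thus $\|h_\gamma\|=o(\alpha^{1/3})$ and $j(u_\gamma)=j(\bar u)+o(\alpha^{2/3})$. Now (4.2) follows from (4.1) and (4.7). □

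## 5. The boundary layer

In this section $y_d\ge\bar y$, so $b\ge0$ by the maximum principle. For small $t>0$ define

$$w_t=\tfrac12\big(tb-m|d|\big)^+,\qquad\ell_t=\frac{w_t^2}{tm}$$

near $\Gamma$, and extend both functions by zero. Integration along normals gives

$$\|w_t\|^2=\frac{t^3}6M+\mathcal O(t^4),\qquad\|\ell_t\|^2=\frac{t^3}{40}\int_\Gamma\frac{b^5}{m^3}+\mathcal O(t^4).\tag{5.1}$$

**Theorem 5.1.** *Assume* (H1), (H2), (2.1), *$y_d\ge\bar y$ in $\Omega$, and $M>0$. Put $t_0=(3\alpha/M)^{1/3}$. Then localized solutions satisfy*

$$\|\nu(u_\gamma-\bar u)-\ell_{t_0}\|+\|\nabla(y_\gamma-\bar y)-w_{t_0}\mathbf n\|=o(\alpha^{1/2}).\tag{5.2}$$

*In particular,*

$$\frac{\|u_\gamma-\bar u\|^2}\alpha\to\frac3{40\,\nu^2M}\int_\Gamma\frac{b^5}{m^3},\qquad\frac{\|\nabla(y_\gamma-\bar y)\|^2}\alpha\to\frac12.\tag{5.3}$$

*Moreover, $\|y_\gamma-\bar y\|\ge c\,\alpha^{5/6}$ for some $c>0$ and all large $\gamma$.*

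*Remark 5.2.* By (3.8), $j(u_\gamma)-j(\bar u)=\mathcal O(\alpha)$, although the relaxed optimal value is in error by the exact order $\alpha^{2/3}$. By (2.1), the last assertion excludes $\|y_\gamma-\bar y\|=\mathcal O(\gamma^{-1/2})$. We do not prove (5.2) when $y_d-\bar y$ changes sign.

The proof needs a sharper form of Corollary 3.3.

**Lemma 5.3.** *Let $g=\bar g\ge0$, $F=\bar F+h$ and $R=\|h\|^2+t^3$. There are numbers $c_t$, independent of $h$, such that as $(t,h)\to0$,*

$$H_t(F)=c_t+(\bar p+\ell_t,h)+\tfrac12Q_{\bar g}(h)+o(R),\tag{5.4}$$

$$\|y^t-\bar y-Gh\|+\|\nabla(y^t-\bar y-Gh)-w_t\mathbf n\|=o(R^{1/2}).\tag{5.5}$$

*Proof.* For $|s|\le t$ we have $F+s\bar g=F_s+(h-e_s)$. By (3.4), $t^{-3/2}e_s$ is bounded in $L^2(\Omega)$ and tends weakly to zero, uniformly in $s$. By compactness, $Ge_s$ and $b_{e_s}$ are $o(t^{3/2})$ in $H^1_0(\Omega)$ and $L^2(\Gamma)$, respectively. Lemma 3.2 therefore gives

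$$H_t(F)=c_t+(\pi_t,h)+\tfrac12Q_{\bar g}(h)+o(R),\qquad\pi_t=\frac1{2t}\int_{-t}^tG_s\bar g\,ds,$$

and

$$y^t=\tfrac12(Y_t+Y_{-t})+Gh+o(R^{1/2})\quad\text{in }H_0^1(\Omega).$$

Fix $L>\max(b/m)$. Outside the strip $\{|d|\le Lt\}$, the functions $G_s\bar g$ and $\nabla Y_s$ are affine in $s$ up to $\mathcal O(s^2)$; see (3.5). Inside the strip, $d\circ\phi_s=d+sb/m$. There (2.3) and (3.5) yield

$$G_s\bar g=b\,(d+sb/m)^++\mathcal O(t^2),\qquad\nabla Y_s=m\,(d+sb/m)^+\mathbf n+\mathcal O(t^2).$$

Averaging gives, uniformly in $\Omega$,

$$\pi_t=\bar p+\ell_t+\mathcal O(t^2),\qquad\tfrac12\nabla(Y_t+Y_{-t})=\nabla\bar y+w_t\mathbf n+\mathcal O(t^2).$$

Finally, $\frac12(Y_t+Y_{-t})=\bar y+\mathcal O(t^2)$, since $Y_s(x)$ is uniformly $C^{1,1}$ in $s$. Both assertions follow. □

*Proof of Theorem 5.1.* Put $h^*=\ell_{t_0}/\nu$. Consider the pair $y^t,\xi^t$ for $F=\bar F+h^*$ and $g=\bar g$. Its product $(y^t,\xi^t)$ is continuous in $t$. By Corollary 3.3 it equals $\frac M3t^3(1+o(1))$ on $[t_0/2,2t_0]$. Hence it equals $\alpha$ for some $t=t_0(1+o(1))$. We fix this $t$ and call the pair $y^*,\xi^*$. Note that

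$$\|\ell_t-\ell_{t_0}\|+\|w_t-w_{t_0}\|=o(t^{3/2}).$$

Let $(y,\bar u+h,\xi)$ be any feasible point, and let $y^t,y_-,\xi_+$ belong to $F=\bar F+h$. Expanding $J$ at $(\bar y,\bar u)$ and using (3.1) and (5.4), we obtain for $h\to0$

$$
\begin{aligned}
J(y,\bar u+h)={}&C_t+\Phi(h)+\tfrac12\big(\|y-\bar y\|^2-\|Gh\|^2\big)+o(R)\\
&+\tfrac1t\big[\|\nabla(y-y^t)\|^2+(\xi,y_-)+(\xi_+,y)+\alpha-(y,\xi)\big].
\end{aligned}\tag{5.6}
$$

Here $\Phi(h)=\frac12q(h)-(\ell_t,h)$, and $C_t$ does not depend on the point.

At $(y^*,\bar u+h^*,\xi^*)$ the bracket vanishes. By (5.5),

$$\tilde J_\gamma(y^*,\bar u+h^*,\xi^*)\le C_t+\Phi(h^*)+\tfrac\kappa2\|\xi^*\|^2+o(t^3).\tag{5.7}$$

Now let the point be a localized solution. By Young's inequality and (2.1),

$$\tfrac1t(\xi_+,y)+\tfrac\gamma2\|y^-\|^2\ge-\frac{\|\xi_+\|^2}{2\gamma t^2}\ge-Ct^4.$$

The inequalities of Young and Poincaré, together with (5.5), give

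$$\|y-\bar y\|^2+\tfrac1t\|\nabla(y-y^t)\|^2\ge(1-Ct)\|y^t-\bar y\|^2\ge\|Gh\|^2-o(R).$$

Consequently

$$\tilde J_\gamma(y,\bar u+h,\xi)\ge C_t+\Phi(h)+\tfrac1{2t}\|\nabla(y-y^t)\|^2+\tfrac\kappa2\|\xi\|^2-o(R).\tag{5.8}$$

We next compare the terms containing $\kappa$. The two loads defining $\xi^*$ tend to $\bar F$ in $L^2$, and their states tend uniformly to $\bar y$. So their contact sets eventually avoid each compact subset of $D$. The formula for $\Xi$ then gives $\limsup\|\xi^*\|\le\|\bar\xi\|$. On the other hand, $\xi\to\bar\xi$ in $H^{-1}$ by Lemma 4.3, whence $\liminf\|\xi\|\ge\|\bar\xi\|$. As $\kappa\le Ct^3$, minimality and (5.7), (5.8) imply

$$\Phi(h)-\Phi(h^*)+\tfrac1{2t}\|\nabla(y-y^t)\|^2\le o(\|h\|^2+t^3).\tag{5.9}$$

The functions $t^{-3/2}h^*$ tend weakly to zero, and the form $q-\nu\|\cdot\|^2$ is compact. Hence $\|\Phi'(h^*)\|=o(t^{3/2})$, and

$$\Phi(h)-\Phi(h^*)\ge c_0\|h-h^*\|^2-o(t^{3/2})\|h-h^*\|.$$

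Thus (5.9) yields $\|h-h^*\|=o(t^{3/2})$ and $\|\nabla(y-y^t)\|=o(t^2)$. By compactness, also $\|\nabla Gh\|=o(t^{3/2})$. Together with (5.5) this proves (5.2), and (5.1) gives (5.3).

For the last assertion take $0\le\omega\in C_c^\infty(\mathbb R)$ with $\omega(0)>0$, and put $W=t\,\omega(d/t)\,\mathbf n$. Then $\|W\|\le Ct^{3/2}$ and $\|\operatorname{div}W\|\le Ct^{1/2}$. By (5.2),

$$ct^3\le(\nabla(y_\gamma-\bar y),W)\le Ct^{1/2}\|y_\gamma-\bar y\|.$$

Hence $\|y_\gamma-\bar y\|\ge ct^{5/2}$, as claimed. □

## 6. Examples

The hypotheses can be met with any smooth free boundary and any smooth function $b$.

*Example 6.1.* Let $D\Subset\Omega$ be a smooth domain. Let $\bar y\in C^\infty(\bar D)$ be positive in $D$ and equal to $d^2/2$ near $\Gamma$, and extend it by zero. For $y_d\in C^\infty(\bar\Omega)$ put $\bar p=G(y_d-\bar y)$. Let $f_0$ and $p_0$ be smooth extensions of $\mathcal A\bar y|_D$ and $\bar p|_D$, with $f_0<0$ on $\bar K$. Set

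$$f=f_0-p_0/\nu,\qquad\bar u=\bar p/\nu .$$

For large $\nu$ we have $\bar y=S(\bar u+f)$, and (H2) holds with $m=1$.

The proof of the last estimate in Lemma 3.2 does not use (H1). Its constant is uniform for large $\nu$, because $f$ is then bounded in $C^1$ and bounded away from zero on $\bar K$. Hence

$$j(\bar u+h)\ge j(\bar u)+(\nu/2-C)\|h\|^2\qquad\text{for all }h\in L^2(\Omega).$$

For large $\nu$, the control $\bar u$ is therefore the unique global solution and satisfies (H1).

Any $b\in C^\infty(\Gamma)$ is obtained by choosing $y_d=\bar y+\mathcal A\pi$ in $D$, where $\pi\in C^\infty(\bar D)$ has $\pi=0$ and $\partial_{\mathbf n}\pi=b$ on $\Gamma$. If instead $y_d$ is a constant larger than $\max\bar y$, then $b>0$ by Hopf's lemma. In that case Theorems 4.1 and 5.1 both apply to the global solutions of $(\mathcal P_{\alpha,\gamma})$.

By contrast, [6, Example 6.1] is constructed with control equal to state. Its adjoint state has zero normal derivative on the free boundary, so the mechanism described here is absent.

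## Appendix A

*Proof of Lemma 3.2.* Write $z=y-Y_s$ and $\zeta_s=\Xi(F_s)=-(f+s\bar g)\chi_{K_s}$, and put

$$\varepsilon=(\xi,Y_s)+(\zeta_s,y)\ge0.$$

Testing $\mathcal Az=k+\xi-\zeta_s$ with $z$ gives

$$\|\nabla z\|^2+\varepsilon=(k,z).\tag{A.1}$$

Hence $\|\nabla z\|\le C\|k\|$ and $\int_{K_s}y\le C\varepsilon\le C\|k\|^2$.

*First order.* Along any sequence $(s,k)\to0$ with $k\ne0$, pass to a subsequence such that $k/\|k\|\rightharpoonup\hat k$ in $L^2$ and $z/\|k\|\rightharpoonup\hat z$ in $H^1_0$. Since $z=y\ge0$ on $K_s$, the last estimate gives $\hat z=0$ on $K$. Since $y\to\bar y$ uniformly, $\xi$ and $\zeta_s$ eventually vanish on each compact subset of $D$. Thus $\hat z=G\hat k$, and so $(\hat k,\hat z)=\|\nabla\hat z\|^2$. Now (A.1) gives strong convergence of $z/\|k\|$ and $\varepsilon=o(\|k\|^2)$. As $G$ is compact, (3.6) follows.

*Rellich's identity.* For $X\in C_c^\infty(\Omega;\mathbb R^n)$ put

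$$\mathcal R_X(z,k)=(k,X\cdot\nabla z)-\int_\Omega\Big(\nabla z\cdot DX\,\nabla z-\tfrac12|\nabla z|^2\operatorname{div}X\Big).$$

Then $|\mathcal R_X(z,k)|\le C\|k\|^2$. We have $\xi\nabla y=0$ and $\zeta_s\nabla Y_s=0$ almost everywhere. Testing the equation for $z$ with $X\cdot\nabla z$ therefore gives

$$(\xi,X\cdot\nabla Y_s)+(\zeta_s,X\cdot\nabla y)=\mathcal R_X(z,k).$$

Let $\mathbf n_s$ be the outer normal of $K_s$. Integrating the second term by parts, we get

$$(\xi,X\cdot\nabla Y_s)+\int_{\Gamma_s}\zeta_s\,(X\cdot\mathbf n_s)\,y=\mathcal R_X(z,k)+\mathcal O(\varepsilon).\tag{A.2}$$

Let $\delta_s=\operatorname{dist}(\cdot,\mathbb R^n\setminus D_s)$. We claim that

$$
\begin{gathered}
c\,\delta_s\le\eta\,\mathbf n\cdot\nabla Y_s+CY_s,\qquad|G_sg-X_g\cdot\nabla Y_s|\le C(Y_s+|s|\delta_s)\quad\text{in }\Omega,\\
|\partial_{\mathbf n_s}G_sg-\zeta_sX_g\cdot\mathbf n_s|\le C|s|\quad\text{on }\Gamma_s .
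\end{gathered}\tag{A.3}
$$

For $s=0$ this follows from (2.3), (3.3), (H2) and the definition of $X_g$. The pull-backs to $D$ of $Y_s$, $G_sg$ and $X\cdot\nabla Y_s$ vanish on $\partial D$, and they change by $\mathcal O(s)$ in $C^1(\bar D)$; see (3.5). This gives (A.3) for small $|s|$.

Taking $X=\eta\mathbf n$ in (A.2), we obtain

$$(\xi,\delta_s)+\int_{\Gamma_s}y\le C\|k\|^2.\tag{A.4}$$

*Second order.* Green's formula on $D_s$ yields

$$(g,z)-(G_sg,k)=(G_sg,\xi)+\int_{\Gamma_s}y\,\partial_{\mathbf n_s}G_sg+\int_{K_s}gy .$$

By (A.2) with $X=X_g$, together with (A.3) and (A.4), the right side equals

$$\mathcal R_{X_g}(z,k)+\mathcal O(\varepsilon+|s|\,\|k\|^2).$$

No smallness of $k$ was used for this formula. For $s=0$ it therefore proves the last assertion of the lemma.

As $(s,k)\to0$, the same expression equals $\mathcal R_{X_g}(Gk,k)+o(\|k\|^2)$ by (3.6). Finally, $Gk\in H^2(D)$ vanishes on $\partial D$, so Rellich's identity on $D$ gives

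$$\mathcal R_{X_g}(Gk,k)=\frac12\int_\Gamma(X_g\cdot\mathbf n)\,b_k^2=\frac12Q_g(k).$$

This proves (3.7). □
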